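# A Short Convergence Proof for Inflated Ensemble Kalman Inversion with Projected Dropout on Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion (EKI) solves least-squares problems using only evaluations of the forward map. Che, Huang, Mao and Wang recently equipped it with covariance inflation and a projected dropout correction of the mean. They proved that the expected objective then converges exponentially to its minimum, provided that the forward map is linear and that the initial ensemble has nonzero spread in every parameter coordinate and in its predicted observations. We give a short, self-contained proof of all four parts of their theorem under the same assumptions. The proof treats every Kalman update as a backward Euler step. This gives the covariance in closed form and separates the error into two components without decomposing the Kalman gain. One component is found exactly. The other is controlled by an energy identity and the triangle inequality, with a slightly better constant than before.

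**Keywords:** inverse problem, ensemble Kalman inversion, dropout, backward Euler method

## 1. Introduction

Estimating a parameter $\theta\in\mathbb R^{N_\theta}$ from data $x\in\mathbb R^{N_x}$ often amounts to solving

$$
\min_{\theta\in\mathbb R^{N_\theta}}\ \tfrac12\big\|\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))\big\|^2, \tag{1}
$$

with a forward map $\mathcal F$ and a noise covariance $\Sigma_\nu\succ0$. Ensemble Kalman inversion (EKI) [1] applies Kalman updates to a finite set of particles, and so needs no derivatives of $\mathcal F$. In its basic form, it slows down as the particles gather, and it never leaves their initial affine span [1, 2, 3].

Che, Huang, Mao and Wang [4] address both difficulties. They inflate the ensemble before each update, and they let the mean move along randomly masked copies of the ensemble deviations. Their main result [4, Theorem 2] concerns a linear map $\mathcal F(\theta)=F\theta$ and an initial covariance $C_0$ that has positive diagonal and satisfies $FC_0\ne0$. It identifies the covariance and the in-subspace error exactly, and it shows that the remaining observable error decays exponentially in mean square.

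The proof in [4] works with explicit Kalman gains. It splits the augmented gain in two, rewrites one part through the analysis covariance, and carries a decomposition of the mean through an induction. It then computes the resolvent that propagates the remaining error, and compares it with a reference Gram matrix by spectral calculus and the order reversal of matrix inversion. These steps can all be avoided by evaluating the residual after the update instead of before it.

### 1.1. Contributions

1. We reprove [4, Theorem 2] in full, under its original hypotheses, together with the covariance formulas to which it refers. No result of [4] is assumed. One identity, Lemma 1, supplies the dynamics of the covariance and of both error components.

2. We obtain the mean-square contraction, which is the main difficulty, from a scalar estimate. One squares the implicit equation for the error and applies the triangle inequality. The resulting contraction constant is somewhat larger than the one in [4].

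### 1.2. Literature Review

#### 1.2.1. Ensemble Kalman inversion

Linear EKI was analyzed in continuous time by Schillings and Stuart [2]. Qian and Beattie [3] treated discrete time by decomposing the observation space into invariant subspaces. The inflation used here, and the precision formula in the case of full rank, are due to Huang, Huang, Reich and Stuart [5].

Liu, Reich and Tong [6] proved exponential convergence for an earlier dropout scheme. The coordinate-coverage condition and the second-moment calculation for the masks appear in their work. Latz, Leroy, Schillings and Weissmann [7] leave the initial span by adding noise. They analyze that different algorithm through resolvent inequalities similar to those of [4].

The argument in [4] is the only earlier proof of the present theorem that we know. We retain its coordinates, its orthogonal splitting of the observation space, and its uniform lower bound for the covariance.

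#### 1.2.2. Implicit steps and descent estimates

It is well known that a Kalman update is a proximal, or implicit gradient, step [8, 9]. The energy identity below is the linear case of the basic inequality for proximal iterations [10]. Bounding a residual by the decrease achieved in one step follows the pattern of Luo and Tseng [11]. Our contribution is to apply these standard ideas to the scheme of [4] so that its analysis becomes short.

### 1.3. Organization

Section 2 fixes the least-squares problem, and Section 3 recalls the algorithm. Section 4 contains the theorems and their proofs. Section 5 concludes.

## 2. Inverse Problem and Weighted Least Squares

From now on, $\mathcal F(\theta)=F\theta$, with no assumption on the rank of $F$. A Gaussian prior can be included by appending rows to $F$ and $x$. Put

$$
B=\Sigma_\nu^{-1/2}F,\qquad \Phi_R(m)=\tfrac12\big\|\Sigma_\nu^{-1/2}(x-Fm)\big\|^2,
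$$

and let $m^*$ be any minimizer of $\Phi_R$. The normal equations $F^T\Sigma_\nu^{-1}(x-Fm^*)=0$ give

$$
F^T\Sigma_\nu^{-1}(Fm-x)=B^TB(m-m^*),\qquad \Phi_R(m)-\Phi_R(m^*)=\tfrac12\|B(m-m^*)\|^2. \tag{2}
$$

Vector norms are Euclidean, matrix norms are spectral, and $\dagger$ denotes the Moore–Penrose inverse.

## 3. Inflated Ensemble Kalman Inversion with Projected Dropout

We recall the method of [4] for linear $F$. Fix a step size $\tau\in(0,1)$, written $\Delta\tau$ in [4], and set $q=1-\tau$. An ensemble of $J\ge2$ particles $\theta_n^j$ is described by its mean $m_n$ and its anomaly matrix $Z_n$, which has columns $(\theta_n^j-m_n)/\sqrt{J-1}$. Its covariance is $C_n=Z_nZ_n^T$. We omit the time index on quantities used within a single step.

### 3.1. Inflated EAKI

Inflation produces $\widehat Z=q^{-1/2}Z_n$ and $\widehat C=\widehat Z\widehat Z^T=q^{-1}C_n$. Ensemble adjustment Kalman inversion (EAKI), which builds on [12], then takes a compact singular value decomposition and a spectral decomposition,

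$$
\widehat Z=U_ZS_ZV_Z^T,\qquad V_Z^T\big(I+\tau\widehat Z^TB^TB\widehat Z\big)^{-1}V_Z=W_ZS_AW_Z^T,
$$

and sets

$$
Z_{n+1}=A\widehat Z,\qquad A=U_ZS_ZW_ZS_A^{1/2}S_Z^{-1}U_Z^T.
$$

The columns of $Z_{n+1}$ again sum to zero. Multiplying out and using the Woodbury identity gives the Kalman covariance

$$
C_{n+1}=\widehat Z\big(I+\tau\widehat Z^TB^TB\widehat Z\big)^{-1}\widehat Z^T
=\widehat C-\widehat CF^T\big(F\widehat CF^T+\tau^{-1}\Sigma_\nu\big)^{-1}F\widehat C. \tag{3}
$$

The new anomalies are placed around the mean

$$
m_{n+1}=m_n+KF^T\big(FKF^T+\tau^{-1}\Sigma_\nu\big)^{-1}(x-Fm_n). \tag{4}
$$

Without dropout, $K=\widehat C$.

### 3.2. Projected Dropout Mean Correction

Fix $\lambda\in(0,1)$. The masks $R_0,R_1,\dots$ are independent diagonal matrices. Each has i.i.d. Bernoulli$(\lambda)$ diagonal entries, conditioned on not all being zero. Projected dropout changes only the matrix $K$ in (4), which becomes

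$$
K=\widehat C+\widetilde Z^\perp(\widetilde Z^\perp)^T,\qquad
\widetilde Z^\perp=R_n\widehat Z-\widehat Z(B\widehat Z)^\dagger BR_n\widehat Z. \tag{5}
$$

This is the update of [4, (21), (23), (25)]. Indeed, $K$ is the Gram matrix $Z^{\rm aug}(Z^{\rm aug})^T$ of $Z^{\rm aug}=[\widehat Z,\widetilde Z^\perp]$, and the regression coefficient used there equals $(B\widehat Z)^\dagger BR_n\widehat Z$ for linear $F$. Formally setting every $R_n=0$ returns inflated EAKI without dropout.

## 4. Theoretical Analysis

We use the coordinates of [4]. Write $C_0=QD_0Q^T$, where $Q^TQ=I_r$ and $D_0\succ0$ is diagonal. Set $H=Q^TB^TBQ$ and $r'=\operatorname{rank}(FQ)$, and assume throughout that $r'\ge1$. Diagonalize

$$
D_0^{1/2}HD_0^{1/2}=P_1\Gamma P_1^T,
$$

where $\Gamma\succ0$ is diagonal of size $r'$ and $[P_1\ P_2]$ is an orthogonal matrix. Define

$$
V=QD_0^{1/2}P_1,\qquad
b_\star=\Gamma^{-1}V^TF^T\Sigma_\nu^{-1}(x-Fm_0),\qquad
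\Lambda_n=\big[q^nI+(1-q^n)\Gamma\big]^{-1}.
$$

By construction,

$$
(BV)^TBV=\Gamma,\qquad BQD_0^{1/2}P_2=0,\qquad \Lambda_{n+1}^{-1}=q\Lambda_n^{-1}+\tau\Gamma. \tag{6}
$$

In particular, $BV$ maps $\mathbb R^{r'}$ bijectively onto $\mathcal S:=\operatorname{Range}(BQ)$.

Both (3) and (4) will be used in the following form.

**Lemma 1 (Implicit form of a Kalman update).** *Let $K\succeq0$ and $a^+=a+KF^T(FKF^T+\tau^{-1}\Sigma_\nu)^{-1}(y-Fa)$. Then*

$$
a^+=a+\tau KF^T\Sigma_\nu^{-1}(y-Fa^+).
$$

*Proof.* Write $a^+=a+KF^Ts$, where $(FKF^T+\tau^{-1}\Sigma_\nu)s=y-Fa$. Subtracting $FKF^Ts$ from the last equation gives $\tau^{-1}\Sigma_\nu s=y-Fa^+$. ∎

### 4.1. Covariance inflation

The next statement is the covariance part of [4, Theorem 1].

**Theorem 1 (Covariance in the linear case).** *For any sequence of masks, the covariances obey (3), and $C_n=QD_nQ^T$ with $D_n\succ0$ given by*

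$$
D_n^{-1}=q^nD_0^{-1}+(1-q^n)H,\qquad
D_n=D_0^{1/2}\big(P_1\Lambda_nP_1^T+q^{-n}P_2P_2^T\big)D_0^{1/2}. \tag{7}
$$

*Consequently, $C_n^\dagger-QHQ^T=q^nQ(D_0^{-1}-H)Q^T$ tends to zero exponentially.*

*Proof.* The recursion (3) involves neither the mean nor the masks. Apply Lemma 1 to each of its columns, with $K=\widehat C$ and $y=0$, to get

$$
qC_{n+1}=C_n-\tau C_nB^TBC_{n+1}.
$$

Suppose $C_n=QD_nQ^T$ with $D_n\succ0$. Then the symmetric matrix $C_{n+1}$ has range in $\operatorname{Range}(Q)$, so it equals $QD_{n+1}Q^T$ for some $D_{n+1}$. The last display becomes $(qD_n^{-1}+\tau H)D_{n+1}=I$. By induction, $D_n\succ0$ and the first formula in (7) holds. That formula says

$$
D_0^{1/2}D_n^{-1}D_0^{1/2}=P_1\Lambda_n^{-1}P_1^T+q^nP_2P_2^T,
$$

and inversion gives the second. Finally, $C_n^\dagger=QD_n^{-1}Q^T$. ∎

We record two consequences of (6) and (7):

$$
C_nB^T=V\Lambda_n(BV)^T,\qquad \|D_n^{-1}\|\le\kappa:=\max\{\|D_0^{-1}\|,\|H\|\}. \tag{8}
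$$

### 4.2. Projected Dropout Correction

Let $P_\perp$ be the orthogonal projector onto $\mathcal S^\perp$, and put $\mathcal R=\mathcal S^\perp\cap\operatorname{Range}(B)$. Let $M$ and $\sigma_F$ be the largest and the smallest positive singular values of $B$. The following is [4, Theorem 2], with an explicit constant.

**Theorem 2 (Inflated projected-dropout EAKI in the linear case).** *Let $0<\tau<1$, $0<\lambda<1$, $\Sigma_\nu\succ0$ and $r'\ge1$. Assume the coordinate-coverage condition*

$$
\ell_Q:=\min_{1\le i\le N_\theta}\|Q^Te_i\|^2>0,
$$

*and define*

$$
\beta=\frac{\lambda(1-\lambda)\,\ell_Q\,\sigma_F^2}{M^2+q\kappa/(2\tau)}. \tag{9}
$$

*Then $0<\beta\le\frac14$, and $\beta$ depends only on $C_0,F,\Sigma_\nu,\tau,\lambda$. The following hold for all $n\ge0$, with expectations taken over the masks.*

(i) **Covariance preservation.** *The covariance $C_n$ is the same as without dropout, and it satisfies Theorem 1.*

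(ii) **In-subspace mean convergence.** *There are $b_n\in\mathbb R^{r'}$ and $u_n\in\mathbb R^{N_\theta}$ with $m_n=m_0+Vb_n+u_n$ and $Bu_n\in\mathcal S^\perp$, such that*

$$
b_n-b_\star=-q^n\Lambda_nb_\star,\qquad
\|b_n-b_\star\|\le\frac{\|b_\star\|}{\min\{1,\lambda_{\min}(\Gamma)\}}\,q^n. \tag{10}
$$

*The iteration without dropout has the same $b_n$, and has $u_n=0$.*

(iii) **Complementary-space contraction.** *The vector $h_n=P_\perp B(m_n-m^*)$ satisfies*

$$
\mathbb E\|h_n\|^2\le(1-\beta)^n\|h_0\|^2. \tag{11}
$$

*If $\mathcal R=\{0\}$, then $h_n=0$ for all $n$.*

(iv) **Objective convergence.** *We have*

$$
\mathbb E\big[\Phi_R(m_n)-\Phi_R(m^*)\big]\le
\frac12\|\Gamma\|\left(\frac{\|b_\star\|}{\min\{1,\lambda_{\min}(\Gamma)\}}\right)^2q^{2n}
+\frac12(1-\beta)^n\|h_0\|^2.
$$

*The second term vanishes if $\mathcal R=\{0\}$.*

*Proof.* The bounds on $\beta$ follow from $0<\ell_Q\le1$ and $0<\sigma_F\le M$. The quantities $\ell_Q$, $\|D_0^{-1}\|$ and $\|H\|$ do not depend on the choice of the basis $Q$. Part (i) is contained in Theorem 1.

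For the other parts, let $\varepsilon_n=B(m_n-m^*)$, and *define* $b_n$ by the orthogonal decomposition

$$
\varepsilon_n=BV(b_n-b_\star)+h_n. \tag{12}
$$

Both $\varepsilon_n$ and its first component lie in $\operatorname{Range}(B)$, so $h_n\in\mathcal R$. Lemma 1, applied to (4), together with (2) gives

$$
m_n=m_{n+1}+\tau KB^T\varepsilon_{n+1}. \tag{13}
$$

By Theorem 1, $\operatorname{Range}(B\widehat Z)=\mathcal S$, so $B\widehat Z(B\widehat Z)^\dagger=I-P_\perp$. Thus (5) and (8) yield

$$
BKB^T=q^{-1}BV\Lambda_n(BV)^T+EE^T,\qquad E:=B\widetilde Z^\perp=P_\perp BR_n\widehat Z.
$$

Multiply (13) by $B$, substitute (12), and take the components in $\mathcal S$ and in $\mathcal S^\perp$:

$$
b_n-b_\star=(I+\tau q^{-1}\Lambda_n\Gamma)(b_{n+1}-b_\star), \tag{14}
$$

$$
h_n=h_{n+1}+\tau EE^Th_{n+1}. \tag{15}
$$

**For (ii),** note that $b_\star=-\Gamma^{-1}(BV)^T\varepsilon_0$ by (2), so (12) gives $b_0=0$. Hence $u_n:=m_n-m_0-Vb_n$ satisfies $Bu_n=h_n-h_0\in\mathcal S^\perp$. Multiplying (14) by $q\Lambda_n^{-1}$ and using (6), we find

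$$
\Lambda_{n+1}^{-1}(b_{n+1}-b_\star)=q\,\Lambda_n^{-1}(b_n-b_\star).
$$

Since $\Lambda_0=I$, this proves the identity in (10). The bound follows because each diagonal entry of $\Lambda_n^{-1}$ is a convex combination of $1$ and an eigenvalue of $\Gamma$.

So far the masks were arbitrary, so the case $R_n\equiv0$ has the same $b_n$. In that case, (8) and (13) show that $u_n\in\operatorname{Range}(V)$. Then $Bu_n\in\mathcal S\cap\mathcal S^\perp=\{0\}$, and the injectivity of $BV$ gives $u_n=0$.

**For (iii),** taking squared norms in (15) gives the energy identity

$$
\|h_n\|^2-\|h_{n+1}\|^2=2\tau\|E^Th_{n+1}\|^2+\|h_n-h_{n+1}\|^2. \tag{16}
$$

Put $T=Q^TR_nB^T$, so that $\|T\|\le M$. Since $\widehat Z\widehat Z^T=q^{-1}QD_nQ^T$, the bound in (8) gives

$$
\|E^Th_{n+1}\|^2=q^{-1}(Th_{n+1})^TD_n(Th_{n+1})\ge(q\kappa)^{-1}\|Th_{n+1}\|^2.
$$

The triangle inequality, followed by Cauchy–Schwarz and (16), now yields

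$$
\|Th_n\|^2\le\Big(\sqrt{q\kappa}\,\|E^Th_{n+1}\|+M\|h_n-h_{n+1}\|\Big)^2
\le\Big(\frac{q\kappa}{2\tau}+M^2\Big)\big(\|h_n\|^2-\|h_{n+1}\|^2\big). \tag{17}
$$

It remains to average the left side. Fix the earlier masks, which determine $v=B^Th_n$, and write $\mathbb E_n$ for the average over $R_n=\operatorname{diag}(\xi_i)$. Then $Th_n=\sum_i\xi_iv_iQ^Te_i$. For unconditioned Bernoulli variables $\xi_i$ the summands are independent, and the mean square of the sum is at least its total variance. Conditioning on $R_n\ne0$ cannot lower the mean square, because the sum vanishes when $R_n=0$. Therefore

$$
\mathbb E_n\|Th_n\|^2\ge\lambda(1-\lambda)\sum_iv_i^2\|Q^Te_i\|^2\ge\lambda(1-\lambda)\ell_Q\sigma_F^2\|h_n\|^2, \tag{18}
$$

where the last step uses $h_n\in\operatorname{Range}(B)$. Together, (17) and (18) give $\mathbb E_n\|h_{n+1}\|^2\le(1-\beta)\|h_n\|^2$, and iteration proves (11). If $\mathcal R=\{0\}$, then $h_n\in\mathcal R$ is zero.

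**For (iv),** equations (2), (6) and (12) give

$$
\Phi_R(m_n)-\Phi_R(m^*)=\tfrac12(b_n-b_\star)^T\Gamma(b_n-b_\star)+\tfrac12\|h_n\|^2.
$$

Take expectations and insert (10) and (11). ∎

**Remark 1 (Role of the energy identity).** The implicit equation (15) involves $h_{n+1}$, which depends on the current mask and is therefore awkward to average. Estimate (17) exchanges it for $h_n$, which is independent of that mask. The cost of the exchange is $\|h_n-h_{n+1}\|$, and the last term of (16) already controls this quantity.

**Remark 2 (Comparison of constants).** The proof in [4] produces

$$
\frac{\lambda(1-\lambda)\ell_Q\sigma_F^2}{M^2+\kappa_0/\tau},\qquad \kappa_0=\max\{\|D_0^{-1}\|,M^2\},
$$

in place of $\beta$. Since $\kappa\le\kappa_0$ and $q<1$, the constant (9) is strictly larger. Theorem 2 therefore also contains the quantitative estimate obtained there.

## 5. Conclusion

For linear forward maps, the convergence theory of inflated projected-dropout EAKI follows from the implicit form of the Kalman update. Applied to the covariance, this form gives an affine recursion for the precision. Applied to the mean, it gives one diagonal recursion and one dissipative step, whose contraction under coordinate coverage follows from (16)–(18). Linearity is essential to Lemma 1, and we make no claim about nonlinear forward maps.
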